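# How Many Channels Does a Rank-One Signal Need? Sharp Denoising Limits for Multi-Resolution Convolutional Framelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep convolutional framelets of Ye, Han and Cha use exponentially many channels to reconstruct all signals, but only $2r$ channels to reconstruct a given signal of Hankel rank $r$. A trained narrow network is accordingly interpreted as a low-rank Hankel denoiser. We determine how far this interpretation extends when one network must serve all signals of Hankel rank one. Our networks have arbitrary local nonlinearities, pooling and skip connections, and features of finite precision. For signals of length $n$ and $n^\gamma$ channels, the best worst-case mean squared error is $n^{-\kappa(\gamma)+o(1)}$, where $\kappa$ is the piecewise linear interpolant of $\sqrt\gamma$ at $1,\frac14,\frac19,\dots$. Thus no narrow network achieves a polynomial rate, and the optimal rate needs a number of channels exponential in the number of pooling levels. For images with $n$ pixels, doubling the channels at each level gives exactly $n^{-1/2+o(1)}$, while quadrupling gives the optimal $n^{-1+o(1)}$.

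## 1. Introduction

Encoder-decoder networks with pooling, such as U-Net [3], are standard tools for denoising and image reconstruction. Their widths are usually set by a rule of thumb: double the channels after each pooling step.

Ye, Han and Cha [1], building on the convolution framelets of Yin et al. [2], related channel numbers to Hankel matrices. Their sufficient condition for perfect reconstruction makes the channels grow exponentially with depth. For a given input of Hankel rank $r$, however, $2r$ ReLU channels suffice. They therefore interpret a trained network with few channels as a low-rank shrinkage operator, and add Haar pooling to enlarge its receptive field [1, §§3–4].

The filters in this low-rank statement depend on the signal, whereas a trained network has one set of filters for all inputs. This leaves three questions:

1. Can a narrow network denoise all low-rank signals if it has enough levels?
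2. If not, how does its error depend on the number of channels?
3. Is the doubling rule sufficient?

Later work has clarified the geometry of these networks [4], their injectivity [5] and their relation to wavelets [6]. Butterfly networks [7] compute Fourier transforms with a growing number of channels. These results do not bound the number of channels needed for denoising.

The closest lower bounds we know concern estimation with limited communication [8, 9, 10]. They allow a different rule at every position, and for $q$ channels they lead to the error scale $(nq)^{-1/2}$. Bounded-memory message passing on trees was studied, for a different reconstruction problem, in [11].

We show that convolutional networks have a much larger error, and we find its exact exponent. With $q=n^\gamma$, the exponent $(1+\gamma)/2$ is replaced by $\kappa(\gamma)\le\sqrt\gamma$. The cause is weight sharing. An encoder must discard information before it knows the frequency of its input. Since it applies the same rule everywhere, it cannot assign different frequencies to different parts of the signal. It must wait for weak energy measurements to reveal some digits of the frequency, and it loses phase information while it waits.

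### 1.1. Notations

We write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\mathbb T=\mathbb R/\mathbb Z$. The dimension is $D\in\{1,2\}$, the side length is $m=2^L$, and $n=m^D$. Asymptotics refer to $n\to\infty$. Constants $C$ may depend on fixed parameters such as $\gamma$. For a function $u$ of a phase $\phi\in\mathbb T$, we let $\bar u$ be its mean over $\phi$ and put $\tilde u=u-\bar u$.

## 2. Mathematics of multi-resolution networks

### 2.1. Signals of Hankel rank one

A wrap-around Hankel matrix with at least two columns has rank at most one exactly when its signal is a pure tone on the Fourier grid. We therefore consider
$$\mathcal F=\{f:\ f[t]=c\,e(\omega\cdot t),\ |c|\le1,\ \omega\in m^{-1}\mathbb Z^D\},\qquad t\in\mathbb Z_m^D .$$
We observe $y=f+\xi$, where the $\xi[t]$ are independent standard complex Gaussians. The risk of a denoiser $\hat f$ is
$$\mathcal R=\sup_{f\in\mathcal F}\frac1n\sum_t\mathbb E\,|\hat f[t]-f[t]|^2 .$$
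Without architectural constraints, the optimal risk is $n^{-1+o(1)}$, attained by thresholding the discrete Fourier transform (DFT).

### 2.2. The network class

**Definition 2.1 (Multi-Resolution Network).** A network with radius $d\ge1$, precision $B$ and channel numbers $q_0,\dots,q_L$ has the encoder
$$C^{(0)}[t]=\mathcal E_0(y[t]),\qquad C^{(l)}[t]=\mathcal E_l\big((C^{(l-1)}[2t+j])_{|j|_\infty\le d}\big).$$
Here $C^{(l)}$ lives on $\mathbb Z^D_{m/2^l}$, and $C^{(l)}[t]$ consists of $q_l$ numbers of $B$ bits each. The decoder starts from $\hat C^{(L)}=C^{(L)}$ and computes
$$\hat C^{(l-1)}[t]=\mathcal D_l\big(t\bmod 2,\ (\hat C^{(l)}[\lfloor t/2\rfloor+j])_{|j|_\infty\le d},\ (C^{(l-1)}[t+j])_{|j|_\infty\le d}\big).$$
The output is $\hat f=\hat C^{(0)}$. The maps $\mathcal E_l,\mathcal D_l$ are arbitrary measurable maps, and the decoder may have any width.

Each map may contain many convolution and ReLU layers, with any local pooling rule. The last argument of $\mathcal D_l$ covers skip connections and high-pass branches. Thus the class contains U-Net and the multi-resolution framelets of [1].

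**Remark 1 (Real-valued features).** Our lower bounds also hold without quantization, provided all maps are $\Lambda$-Lipschitz in the maximum norm, $\|\mathcal E_l(0)\|_\infty\le\Lambda$, and $2\le\Lambda\le\exp(n^{o(1)})$. Indeed, when $\|y\|_\infty\le n$, rounding the features to $O(L\log(\Lambda n))$ bits changes the output by at most $n^{-2}$. Projecting each output onto the unit disc does not increase the risk, and it makes the complementary event negligible. This covers ReLU networks with polynomially bounded size and weights and $n^{o(1)}$ layers per level.

### 2.3. Tree representation

Receptive fields overlap, but the overlap can be absorbed into messages passed up a tree.

**Lemma 2.2 (Tree Representation).** To each dyadic cube $V$ of side $2^l$ one can attach a message $M_V$, depending only on $y|_V$, with the following properties.

1. $M_V$ has at most $CdB\sum_{j\le l}q_j2^{(D-1)(l-j)}$ bits.
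2. $M_{\{t\}}=\mathcal E_0(y[t])$. For $l\ge1$, $M_V$ is obtained from the messages of its $2^D$ subcubes by a map that depends only on $l$.
3. Each $\hat f[t]$ is a function of the messages of at most $2^DL+1$ disjoint cubes.

*Proof.* See Appendix A. ∎

## 3. Main contributions: the exact cost of few channels

### 3.1. Statement of the results

Define
$$\kappa(\gamma)=\inf_{k\in\{0,1,2,\dots\}}\frac{1+k(k+1)\gamma}{2k+1},\qquad 0\le\gamma\le1 .$$
For $(k+1)^{-2}\le\gamma\le k^{-2}$, the infimum is attained at $k$, and $k\gamma\le\kappa(\gamma)\le(k+1)\gamma$. Also $\kappa(k^{-2})=k^{-1}$ and $\kappa(0)=0$.

**Theorem 3.1 (Uniform Width).** Let $D=1$ and $0\le\gamma\le1$.

1. All networks with $d,B\le n^{o(1)}$ and $q_l\le n^{\gamma+o(1)}$ satisfy $\mathcal R\ge n^{-\kappa(\gamma)-o(1)}$.
2. There are networks with $d=1$, $B=O(\log n)$ and $q_l=O(n^\gamma\log n)$ that satisfy $\mathcal R=O(n^{-\kappa(\gamma)}\log^2n)$.

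**Theorem 3.2 (Geometric Growth).** Let $D\in\{1,2\}$ and $\frac12\le\gamma\le1$.

1. All networks with $d,B\le n^{o(1)}$ and $q_l\le n^{o(1)}2^{\gamma Dl}$ satisfy $\mathcal R\ge n^{-\gamma-o(1)}$.
2. There are networks with $d=1$, $B=O(\log n)$ and $q_l=O(2^{\gamma Dl}\log n)$ that satisfy $\mathcal R=O(n^{-\gamma}\log n)$.

The following cases hold up to factors $n^{o(1)}$.

| Data | Channels at level $l$ | Best risk |
|---|---|---|
| signals | constant | $1$ |
| signals | $n^{1/9}$ | $n^{-1/3}$ |
| signals | $n^{1/4}$ | $n^{-1/2}$ |
| signals | $2^l$ | $n^{-1}$ |
| images | $2^l$ (the doubling rule) | $n^{-1/2}$ |
| images | $4^l$ | $n^{-1}$ |

**Remark 2.** Since $\kappa(\gamma)<1$ for $\gamma<1$, the optimal rate in one dimension requires $2^{(1-o(1))L}$ channels. This is the growth that [1] prescribes for linear perfect reconstruction with two-tap filters. It remains necessary for denoising signals of rank one, and hence for every class containing them.

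### 3.2. The lower bounds

Fix a large integer $K$, and put
$$H=2^{\lfloor L/K\rfloor},\qquad N=H^D=\Theta(n^{1/K}).$$
Dyadic cubes of side $H^i$ form *tier* $i$, for $0\le i\le K$. Each tier merges $N$ messages of the previous tier. There are boundedly many tiers, so a loss of $n^{o(1)}$ at each is harmless.

We study the likelihood of a message as a random function of a frequency $\theta\in\mathbb R^D$ and a phase $\phi\in\mathbb T$. Let $\partial_i=(H^{-i}\nabla_\theta,\partial_\phi)$ and
$$\|u\|_{i,\mu,p}=\sum_{|\beta|\le\mu}\frac1{\beta!}\sup_{\theta,\phi}\|\partial_i^\beta u(\theta,\phi)\|_{L^p}.$$
Adapting the notation of [15], we write $u\prec_i\alpha$ if $\|u\|_{i,\mu,p}\le n^{o(1)}\alpha$ for every fixed $\mu$ and $p<\infty$. All deterministic bounds such as $\alpha$ lie between $n^{-C}$ and $n^C$.

**Definition 3.3 (Source).** A source of strength $\varepsilon$ consists of a law $Q$ on a finite set and a real random function $g(\theta,\phi)$ on that probability space. The function is smooth, vanishes for $\theta\notin[-1,2]^D$, and satisfies
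$$1+g\ge0,\qquad \mathbb E_Q\,g=0,\qquad \tilde g\prec_0\varepsilon,\qquad \bar g\prec_0\varepsilon^2 .$$
At parameters $\theta\in[0,1]^D$ and $\phi$, the source emits independent messages indexed by $v\in\mathbb Z^D$, with laws $(1+g(\theta,\phi+v\cdot\theta))Q$.

Information that depends on the phase is thus of first order, and all other information is of second order. The next proposition shows that this structure reproduces itself higher in the tree.

**Proposition 3.4 (Renormalization).** Feed a source of strength $\varepsilon$ into $w\le K$ tiers. Suppose that tier $i$ uses the same map at every position and outputs at most $b_i$ bits, where $1\le b_0\le\dots\le b_w$. Put
$$\alpha_i=\varepsilon\min\{N^{i/2},N\sqrt{b_i}\},\qquad \eta_i=N^2\max_{j\le i}N^{(i-j)/2}\alpha_j^2,$$
and assume
$$\alpha_w\le N^{-2},\qquad \eta_w\le N^{-2}.\tag{1}$$
Then all but a fraction $o(1)$ of the grid cells $I=\theta_0+H^{-w}[0,1]^D$ in $[0,1]^D$ have two properties.

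1. For $\theta\in I$ and $i\le w$, changing $\phi$ changes the law of a tier-$i$ message by at most $n^{o(1)}N^{-2}$ in total variation.
2. In the variable $\theta'=H^w(\theta-\theta_0)$, the tier-$w$ messages form a source of strength $N\alpha_w$.

The $o(1)$ terms depend only on $K$ and on the bounds in the hypothesis.

*Proof.* See Appendix C. ∎

*Proof of Theorems 3.1(1) and 3.2(1).* Fix $\sigma$ larger than the claimed exponent. Let $a^2=n^{-\sigma}$ and $f[t]=a\,e(\omega\cdot t+\phi)$. Relative to pure noise, $y[0]$ has likelihood ratio
$$\exp\big(2a\operatorname{Re}(e(-\phi)y[0])-a^2\big)=1+2a\operatorname{Re}(e(-\phi)y[0])+O(a^2).$$
The remainder bound holds in every $L^p$ and for all $\phi$-derivatives. The linear term has phase mean zero. Subtract $1$, condition on $\mathcal E_0(y[0])$, and multiply by a fixed smooth cutoff in $\theta=\omega$. This shows that tier $0$ is a source of strength $a$.

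We now cover all $K$ tiers by applications of Proposition 3.4.

*Geometric growth.* Since $\gamma\ge\frac12$, Lemma 2.2 allows $b_i=N^{\gamma i+1}$ in both dimensions. Then $\alpha_i^2\le a^2N^{\gamma i+3}$. Using $\gamma\ge\frac12$ again, $\eta_K\le a^2N^{\gamma K+5}$. As $\sigma>\gamma$, condition (1) holds with $w=K$ once $K$ is large.

*Uniform width.* The case $\gamma=0$ follows by letting $\gamma\downarrow0$. So let $(k+1)^{-2}\le\gamma\le k^{-2}$ with $k\ge1$. We may take $b_i=b=n^\gamma N$ throughout. Suppose the current source has $\varepsilon^2=n^{-s}$. There are two ways to proceed.

- *Long step.* We have $\alpha_j^2\le\varepsilon^2N^2b$ and $\alpha_j^2\le\varepsilon^2N^{1+j/2}\sqrt b$. Hence $\eta_w\le N^3\varepsilon^2\sqrt{bN^w}$. If $s>\gamma+C/K$, then (1) holds with $N^w=n^{2s-\gamma-O(1/K)}$. The new source has exponent $s-\gamma-O(1/K)$.
- *Last step.* We also have $\alpha_j^2\le\varepsilon^2N^j$. If $s>C/K$, then (1) holds with $N^w=n^{s-O(1/K)}$.

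Because $\sigma>\kappa(\gamma)\ge k\gamma$, we can take $k$ long steps and one last step when $K$ is large. Their exponents add up, apart from $O(1/K)$, to
$$\sum_{j=0}^{k-1}\big(2(\sigma-j\gamma)-\gamma\big)+\sigma-k\gamma=(2k+1)\sigma-k(k+1)\gamma>1 .$$
So the steps reach tier $K$, and we shorten them to stop there.

*Conclusion.* The grid frequencies are equally distributed among the half-open cells of side $H^{-K}$. For all but a fraction $o(1)$ of them, property 1 therefore holds at every tier.

For large $n$, each dyadic cube splits into at most $N$ cubes of one tier. By Lemma 2.2, $\hat f[t]$ is a function of at most $(2^DL+1)N$ independent tier messages. Its laws under $f$ and $-f$ thus differ by at most $n^{o(1)}/N=o(1)$ in total variation, uniformly in $t$. Since
$$|z-f[t]|^2+|z+f[t]|^2\ge2a^2\quad\text{for all } z\in\mathbb C,$$
the risks at $f$ and $-f$ have average at least $(1-o(1))n^{-\sigma}$. Letting $\sigma$ decrease to the claimed exponent finishes the proof. ∎

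### 3.3. The matching networks

For geometric growth, it is enough to carry a suitable subset of the samples to the coarsest level.

For uniform width $q$, the encoder alternates two operations. It first computes a $q$-point DFT, which multiplies the signal-to-noise ratio by about $q$ in one unknown bin. It then averages energies over many blocks to find that bin, which frees the channels for the next DFT. Finding the bin at signal-to-noise ratio $\rho$ takes about $\rho^{-2}$ blocks. Reaching a total gain $G$ with $k$ such rounds therefore uses length
$$G\prod_{i=1}^k(G/q^i)^2=G^{2k+1}q^{-k(k+1)} .$$
Setting this equal to $n$ gives $G=n^{\kappa(\gamma)}$. Appendix D gives the proof.

Alternating coherent and incoherent sums is familiar from searches for periodic gravitational waves [12]. Reading a frequency from phase differences is standard in sparse Fourier algorithms [13]. Here these devices are scheduled within a single pass of an encoder with shared weights.

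## 4. Discussions

### 4.1. The role of weight sharing

In Appendix C, each tier retains much phase information only on a small set of frequencies. Weight sharing makes this set the same at every position.

The following outline, which is not used in the proofs, indicates why the assumption matters. Cut the signal into intervals of length $G=\sqrt{nq}$ and distribute the $G$ DFT frequencies among them, $q$ to each. Test each frequency also on the intervals whose indices differ from its own interval's index in one binary digit. Pass upward only the $O(\log n)$ largest coefficients. The rule of Lemma D.1 then gives risk about $(nq)^{-1/2}$.

### 4.2. Scope

The lower bounds hold for almost all frequencies, so they also constrain average error under a uniform frequency distribution. They concern faint tones, whose power is comparable to the risk. The factors $n^{o(1)}$ are not quantified, and no claim is made about a particular finite network.

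The matching networks belong to Definition 2.1. We do not show that they can be built with Haar average pooling alone, or that training finds them. Repeated passes through a network and global operations such as attention lie outside the class. We have not determined the exponents for geometric growth with $\gamma<\frac12$, or for uniform width on images.

## 5. Conclusions

Low Hankel rank allows a narrow network to represent one given signal, but it does not allow a narrow network to denoise all such signals. Already at rank one, the optimal rate requires exponentially many channels. Below that size, the loss is given by $\kappa(\gamma)$ for uniform width, and the doubling rule for images attains exactly half of the optimal exponent.

## Appendix A. Proof of Lemma 2.2

Extend all arrays periodically. The feature $C^{(j)}[s]$ has the *receptive field* $2^js+[-d(2^j-1),d(2^j-1)]^D$. Call $2^js+[-4d2^j,4d2^j]^D$ its *enlarged field*.

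Let $M_V$ list the features whose receptive field lies in $V$ but whose enlarged field does not. They have level $j\le l$. At level $j$ there are at most $Cd\,2^{(D-1)(l-j)}$ such positions, which proves property 1.

Take any partition into dyadic cubes, and any feature whose enlarged field lies in no single cube. We claim that it can be computed from the messages of the cubes meeting its receptive field. Use induction on its level $j$. If its receptive field lies in one cube, it is listed in that cube's message. Otherwise $j\ge1$. The enlarged field of each of its inputs contains its receptive field, because $d2^{j-1}+d2^j\le4d2^{j-1}$. The induction hypothesis therefore applies to every input.

Applying the claim to the subcubes of $V$ gives property 2. The computation is unchanged by translations in $2^l\mathbb Z^D$, so it depends only on $l$.

For property 3, partition the grid into $\{t\}$ and the siblings of the dyadic cubes containing $t$. The decoder output at $t$ uses only features $C^{(j)}[s]$ with $|2^js-t|_\infty\le(3d+1)2^j$. Their enlarged fields contain $t$ and other points, so the claim applies. ∎

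## Appendix B. Basic properties of random functions

Let $\mathcal H$ be the real Hilbert space $L^2(\mathbb R^D\times\mathbb T)$. The shifts
$$(S_xu)(\theta,\phi)=u(\theta,\phi+x\cdot\theta)$$
are isometries of $\mathcal H$. They commute with phase averaging and with multiplication by functions of $\theta$. The functions denoted by $u$ below vanish for $\theta\notin[-1,2]^D$.

**Lemma B.1.**

1. The norm $\|\cdot\|_{i,\mu,p}$ is submultiplicative on independent factors. Conditional expectation and phase averaging do not increase it. For $v\in\{0,\dots,H-1\}^D$,
$$\|S_{H^iv}u\|_{i+1,\mu,p}\le C_\mu\|u\|_{i,\mu,p}.$$
2. If $u\prec_i\alpha$, then $\|\sup|u|\|_{L^p}\le n^{o(1)}\alpha$ for every fixed $p$.
3. Let $u_1,\dots,u_N$ be independent and centered. Suppose that, uniformly in $v$, $u_v\prec_i\alpha$ and $\|u_v\|_{i,\mu,2}\le n^{o(1)}\alpha'$ for every $\mu$. Then $\sum_vu_v\prec_i\alpha+\sqrt N\alpha'$.

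*Proof.* Part 1 follows from the Leibniz rule, Jensen's inequality and the chain rule.

For part 2, rescale $\theta$ by $H^i$. The support then has volume $O(n)$. For $p>D+1$, Sobolev's inequality gives $\|\sup|u|\|_{L^p}\le Cn^{1/p}\|u\|_{i,1,p}$. Since $L^p$ norms increase with $p$, we may take $p$ arbitrarily large.

For part 3, apply Rosenthal's inequality [14] to each derivative. For independent centered variables and $p\ge2$, it gives
$$\Big\|\sum_vX_v\Big\|_p\le C_p\big(\sqrt N\max_v\|X_v\|_2+N^{1/p}\max_v\|X_v\|_p\big).$$
Again take $p$ arbitrarily large. ∎

A random $X\in\mathcal H$ is *$\lambda$-subgaussian* if $\mathbb E\exp\langle c,X\rangle\le\exp(\lambda^2\|c\|^2/2)$ for all $c\in\mathcal H$. For $X$ with $\mathbb E\|X\|^2\le n^C$, write $X\in\mathrm{SG}(\lambda)$ if the following holds. For all fixed $\delta,A>0$ and all large $n$, there is an $n^\delta\lambda$-subgaussian $X'$ with $\mathbb E\|X-X'\|^2\le n^{-A}$.

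This property is preserved by conditional expectations and by deterministic linear contractions. In particular, $X'$ can be taken to be a function of $X$. By Hölder's inequality, the parameters add under sums of at most $n$ terms with uniform bounds.

**Lemma B.2.**

1. If $u$ is centered and $u\prec_0\lambda$, then $u\in\mathrm{SG}(\lambda)$.
2. If $X\in\mathrm{SG}(\lambda)$, and $u\prec_i\rho$ is independent of $X$, then $uX\in\mathrm{SG}(\rho\lambda)$.
3. Suppose $u\in\mathrm{SG}(\lambda)$, $\bar u=0$ and $u\prec_j1$. Let $u_v$ be independent copies, indexed by at most $n$ distinct $v\in\mathbb Z^D$. Then $\sum_vS_{H^jv}u_v\in\mathrm{SG}(\lambda)$.
4. If $X\in\mathrm{SG}(\lambda)$ is a function of a message $M$ with at most $b$ bits, $b\ge1$, then $\mathbb E\|X\|^2\le n^{o(1)}b\lambda^2$.

*Proof.* (1) By Lemma B.1(2), the event $\|u\|>n^\delta\lambda$ has probability smaller than every power of $1/n$. Set $u$ to zero on this event, recenter, and apply Hoeffding's lemma.

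(2) Let $E=\{\sup|u|\le n^\delta\rho\}$. Conditioning on $u$ shows that $1_EuX'$ is $n^{2\delta}\rho\lambda$-subgaussian. Its difference from $uX$ is negligible, by independence and Lemma B.1(2).

(3) Let $(\tau,h)\in\mathbb R^D\times\mathbb Z$ be the Fourier variables. Let $\Pi$ project onto
$$\{h\ne0,\ |\tau|_\infty\le n^\delta H^j\}.$$
The derivative bounds and Plancherel's theorem give $\mathbb E\|u-\Pi u\|^2\le n^{-A}$ for every $A$. We may therefore take $X'$ in the range of $\Pi$.

The shift $S_{H^jv}$ moves $(\tau,h)$ to $(\tau+hH^jv,h)$. Since $h\ne0$, each point lies in at most $(2n^\delta+1)^D$ of the shifted supports. Hence
$$\sum_v\|\Pi S_{H^jv}^{-1}c\|^2\le(2n^\delta+1)^D\|c\|^2 .$$
By independence, $\sum_vS_{H^jv}X'_v$ is $(2n^\delta+1)^{D/2}n^\delta\lambda$-subgaussian. As $\delta$ is arbitrary, the claim follows.

(4) This is the usual entropy bound for subgaussian vectors; compare [10]. Let $X'$ be a $\lambda'$-subgaussian function of $M$, with value $x_z$ on $\{M=z\}$. Testing with $c=x_z/\lambda'^2$ gives
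$$\|x_z\|^2\le2\lambda'^2\ln\frac1{\mathbb P(M=z)}.$$
Average over $z$, and use that the entropy of $M$ is at most $b$. ∎

## Appendix C. Proof of Proposition 3.4

Expectations refer to the reference model in which the source messages are independent with law $Q$. Let $M_i$ be the tier-$i$ message at the origin, and let $Q_i$ be its reference law.

Set $g_0=g$. Given $g_i$, let $g_i^v$ be its copy on child $v\in\{0,\dots,H-1\}^D$, shifted by $S_{H^iv}$. Define
$$1+g^\circ_{i+1}=\mathbb E\Big[\prod_v(1+g_i^v)\,\Big|\,M_{i+1}\Big],\qquad g_{i+1}=\bar g^\circ_{i+1}+\chi_{i+1}\tilde g^\circ_{i+1}.\tag{2}$$
The deterministic cutoffs $\chi_{i+1}(\theta)\in[0,1]$ are chosen in Step 5 and satisfy $\chi_{i+1}\prec_{i+1}1$.

Each $g_i$ is centered, satisfies $1+g_i\ge0$, and vanishes for $\theta\notin[-1,2]^D$. Wherever $\theta\in[0,1]^D$ and all cutoffs equal one, $(1+g_i)Q_i$ is the true law of $M_i$.

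We prove four bounds by induction:

- **(a)** $\tilde g_i\prec_i\alpha_i$.
- **(b)** $\bar g_i\prec_i\eta_i$ and $H^{-i}\nabla_\theta\bar g_i\prec_iN^2\alpha_i^2$.
- **(c)** $\tilde g_i\in\mathrm{SG}(\varepsilon)$.
- **(d)** $\|\tilde g_i\|_{i,\mu,2}\le n^{o(1)}\varepsilon\sqrt{Nb_i}$ for every $\mu$.

For $i=0$, they follow from Definition 3.3 and Lemma B.2(1). Assume them up to some $i<w$. By (1), $g_i\prec_iN^{-2}$. Each norm of the $g_i^v$ therefore sums over $v$ to at most $n^{o(1)}/N$, and products can be expanded using Lemma B.1(1).

**Step 1: the nonlinear remainder.** Order the children and put
$$u_v=\prod_{v'<v}(1+g_i^{v'})\prod_{v'>v}(1+\bar g_i^{v'})-1 .$$
Then $u_v\prec_{i+1}N^{-1}$, and $u_v$ is independent of $g_i^v$. Telescoping gives
$$\prod_v(1+g_i^v)=\prod_v(1+\bar g_i^v)+\sum_v\tilde g_i^v+\sum_vu_v\tilde g_i^v .$$
Let $R_{i+1}$ be the last sum minus its phase mean. By (a), (c) and Lemma B.2(2),
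$$R_{i+1}\prec_{i+1}\alpha_i,\qquad R_{i+1}\in\mathrm{SG}(\varepsilon).\tag{3}$$
The product of the $1+\bar g_i^v$ does not depend on $\phi$. Hence
$$\tilde g^\circ_{i+1}=\mathbb E\Big[\sum_v\tilde g_i^v+R_{i+1}\,\Big|\,M_{i+1}\Big].\tag{4}$$

**Step 2: bound (a).** By (a) and (d), Lemma B.1(3) applies to the $\tilde g_i^v$ with
$$\alpha=\alpha_i,\qquad \alpha'=\varepsilon\min\{N^{i/2},\sqrt{Nb_i}\}.$$
Both $\alpha_i$ and $\sqrt N\alpha'$ are at most $\alpha_{i+1}$. Thus (3) and (4) give $\tilde g^\circ_{i+1}\prec_{i+1}\alpha_{i+1}$. The cutoff preserves this bound.

**Step 3: bound (b).** Expand $\prod_v(1+\bar g_i^v+\tilde g_i^v)$. Terms with exactly one factor $\tilde g_i^v$ have phase mean zero. The terms with at least two such factors have sum $\prec_{i+1}N^2\alpha_i^2$, which is small enough for both parts of (b).

It remains to treat $P=\prod_v(1+\bar g_i^v)$. By Lemma B.1(3), $\sum_v\bar g_i^v\prec_{i+1}\sqrt N\eta_i$. The higher-order terms have sum $\prec_{i+1}N^2\eta_i^2\le\eta_i$. Since $\sqrt N\eta_i\le\eta_{i+1}$, we obtain $P-1\prec_{i+1}\eta_{i+1}$.

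For the gradient, write
$$\nabla_\theta P=\sum_v\nabla_\theta\bar g_i^v+\sum_v\nabla_\theta\bar g_i^v\Big(\prod_{v'\ne v}(1+\bar g_i^{v'})-1\Big).$$
Apply Lemma B.1(3) to the first sum. Each bracket in the second sum is $\prec_{i+1}N^{-1}$. This gives
$$H^{-i-1}\nabla_\theta P\prec_{i+1}\frac{\sqrt N}{H}N^2\alpha_i^2\le N^2\alpha_{i+1}^2,$$
because $D\le2$. Conditioning on $M_{i+1}$ proves (b).

**Step 4: bound (c).** Put $R_0=\tilde g_0$ and $\chi_0=1$. Iterating (4) gives
$$\tilde g^\circ_{i+1}=\sum_{j=0}^{i+1}\chi_j\cdots\chi_i\ \mathbb E\Big[\sum_vS_{H^jv}R_{j,v}\,\Big|\,M_{i+1}\Big],$$
where the product is empty for $j=i+1$. Here $v$ runs over the tier-$j$ cubes inside the tier-$(i+1)$ cube, and the $R_{j,v}$ are independent copies of $R_j$. The intermediate conditional expectations collapse because disjoint cubes are independent and $M_{i+1}$ is a function of the messages of each lower tier.

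By (3) and Lemma B.2(3), each inner sum lies in $\mathrm{SG}(\varepsilon)$. The outer sum has boundedly many terms. So $\tilde g^\circ_{i+1}\in\mathrm{SG}(\varepsilon)$, and the cutoff preserves this.

**Step 5: the cutoff and bound (d).** Lemma B.2(4) now gives
$$\iint\mathbb E|\tilde g^\circ_{i+1}|^2\,d\theta\,d\phi\le n^{o(1)}b_{i+1}\varepsilon^2 .$$
Call a grid cell of side $H^{-i-1}$ *bad* if the mean of $\mathbb E|\tilde g^\circ_{i+1}|^2$ over the cell and over $\phi$ exceeds $Nb_{i+1}\varepsilon^2$. The bad cells have total volume at most $n^{o(1)}/N$.

Mollify an indicator function at scale $H^{-i-1}$ to obtain $\chi_{i+1}$. Choose it to vanish on bad cells and to equal one on every cell that touches no bad cell.

We use the following consequence of the Gagliardo–Nirenberg inequalities [16]. For every $\mu$ and $\delta\in(0,1)$, there are $\mu'$ and $C$ such that
$$\|F\|_{C^\mu}\le C\|F\|_{L^2}^{1-\delta}\|F\|_{C^{\mu'}}^{\delta}\qquad\text{on }[0,1]^D\times\mathbb T .$$
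Rescale a cell that is not bad to the unit cube. Apply the inequality to $F=\mathbb E[Z\tilde g^\circ_{i+1}]$, for an arbitrary random variable $Z$ with $\mathbb EZ^2=1$. We have $\|F\|_{L^2}\le\varepsilon\sqrt{Nb_{i+1}}$, and Step 2 gives $\|F\|_{C^{\mu'}}\le1$ for large $n$. Since $\varepsilon\ge n^{-C}$ and $\delta$ is arbitrary, taking the supremum over $Z$ proves (d). The induction is complete.

**Step 6: conclusion.** The bad cells of all tiers, together with their neighbors, have volume $o(1)$. Hence all cutoffs equal one on all but a fraction $o(1)$ of the cells $I$. On such a cell, (a) and (1) give property 1.

For property 2, put
$$\zeta=N^2\alpha_w^2,\qquad W=1+(1-\zeta)\bar g_w(\theta_0),\qquad Q'=WQ_w .$$
Then $\mathbb EW=1$ and $W\ge\zeta\ge n^{-C}$. By (b), the event $W<\frac12$ has probability smaller than every power of $1/n$. So all fixed moments of $W$ and $1/W$ are bounded.

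Fix a smooth $\psi$ with values in $[0,1]$, supported in $[-1,2]^D$ and equal to one on $[0,1]^D$. Define
$$g'(\theta',\phi)=\psi(\theta')\,\frac{1+g_w(\theta_0+H^{-w}\theta',\phi)-W}{W}.$$
Then $1+g'\ge0$ and $\mathbb E_{Q'}g'=0$. For $\theta'\in[0,1]^D$, the true law of $M_w$ is $(1+g')Q'$.

By (a) and Hölder's inequality, $\tilde g'\prec_0\alpha_w$ under $Q'$. The phase mean of the numerator is
$$\bar g_w(\theta_0+H^{-w}\theta')-\bar g_w(\theta_0)+\zeta\bar g_w(\theta_0),$$
so (b) gives $\bar g'\prec_0\zeta=(N\alpha_w)^2$. Finally, $H^w\theta_0\in\mathbb Z^D$. The tier-$w$ cube indexed by $v$ therefore has phase $\phi+v\cdot\theta'$ modulo one, as Definition 3.3 requires. ∎

## Appendix D. Proof of Theorems 3.1(2) and 3.2(2)

Index the $DL$ binary digits of a position $t$ by $j$. Then $\omega\cdot t=\sum_j\omega_jt_j$, where each $\omega_j$ is a power of two times a component of $\omega$. Two distinct grid frequencies differ by $\frac12$ modulo one in some $\omega_j$.

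Choose a set $S$ of digits and put $G=2^{|S|}$. A *pattern* is a real vector $\nu=(\nu_j)$ that vanishes outside $S$. Its *statistics* are the following averages of $y[t]\,e(-\sum_j\nu_jt_j)$:

- $Y_\nu$, taken over the positions with no nonzero digit outside $S$;
- $Y_\nu^{j,z}$, for each $j$ and $z\in\{0,1\}$, taken over the positions with $t_j=z$ and no other nonzero digit outside $S$.

Their means are $c\Gamma_\nu$ and $c\Gamma_\nu^j\,e(z(\omega_j-\nu_j))$, where
$$\Gamma_\nu=\prod_{j\in S}\frac{1+e(\omega_j-\nu_j)}2$$
and $\Gamma_\nu^j$ omits the factor $j$ if it is present. In particular $|\Gamma^j_\nu|\ge|\Gamma_\nu|$. Each statistic has variance at most $2/G$.

All quantities are stored with $C\log n$ bits. When $\|y\|_\infty\le n$, the accumulated rounding errors are below $n^{-5}$, and we absorb them in the noise bounds.

**Lemma D.1.** Fix $c_0>0$ and a family of at most $n$ patterns. Suppose the coarsest level holds the statistics of a possibly random list of these patterns. Suppose that, whenever $|c|\ge a_0$, the list contains a pattern with $|\Gamma_\nu|\ge c_0$ with probability $1-O(n^{-2})$. Then some decoder has $\mathcal R=O(a_0^2+G^{-1}\log n)$.

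*Proof.* With probability $1-O(n^{-2})$, every statistic in the family is within $\tau=C\sqrt{G^{-1}\log n}$ of its mean. Select the listed $\nu$ with largest $|Y_\nu|$. If the list is empty or $|Y_\nu|\le21\tau$, output zero.

Otherwise $|c\Gamma_\nu|\ge20\tau$. The ratios $Y_\nu^{j,1}/Y_\nu^{j,0}$ then determine every $\omega_j$ modulo one to within $1/50$, so they determine $\omega$ exactly. Put $\hat c=Y_\nu/\Gamma_\nu$. Its error is at most $\tau/|\Gamma_\nu|\le|c|/20$.

In both cases the error is at most $|c|$. If $|c|>\max\{a_0,22\tau/c_0\}$, the second case occurs, and $|c\Gamma_\nu|\ge c_0|c|-2\tau\ge c_0|c|/2$. The error is then at most $2\tau/c_0$. Projecting $\hat c$ onto the unit disc controls the exceptional events.

The decoder passes $(\hat c,\omega)$ to finer levels. On entering position $t$ of level $l-1$, it multiplies $\hat c$ by $e(2^{l-1}\omega\cdot(t\bmod2))$. Its output is $\hat c\,e(\omega\cdot t)$. ∎

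**Geometric growth.** On each axis, let $S$ contain $\lfloor\gamma l\rfloor$ of the lowest $l$ digits, for every $l$. Each cube stores the samples whose offset in the cube has at most one nonzero digit outside $S$. At level $l$ there are at most $(DL+1)2^{\gamma Dl}$ of them, and all are stored by the subcubes.

The coarsest level can then compute the statistics of the restriction to $S$ of every grid frequency. The true frequency has $\Gamma_\nu=1$. Lemma D.1, with $a_0=0$ and $G=\Theta(n^\gamma)$, proves Theorem 3.2(2).

**Uniform width.** For $\gamma=0$, output zero. Otherwise choose $k\ge1$ with $(k+1)^{-2}\le\gamma\le k^{-2}$, and put
$$w=\lfloor\gamma L\rfloor,\qquad \ell=\Big\lfloor\frac{L+k(k+1)w}{2k+1}\Big\rfloor .$$
Then $0\le\ell-kw\le w+O(1)$.

Arrange the digits from the lowest upward. For $i=1,\dots,k$, take a *run* of $w$ digits in $S$, followed by a *gap* of $2(\ell-iw)$ digits outside $S$. Finish with a run of $\ell-kw$ digits in $S$, and leave any remaining digits outside $S$. This uses $(2k+1)\ell-k(k+1)w\le L$ digits, and $G=2^\ell=\Theta(n^{\kappa(\gamma)})$.

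Use the patterns that act on each run as one of its DFT characters. Let $\nu^*$ choose, on each run, the DFT frequency nearest to that of the tone. For patterns restricted to the first $i$ runs, Parseval's identity and the usual Dirichlet kernel bound give
$$\sum_\nu|\Gamma_\nu|^2=1,\qquad |\Gamma_{\nu^*}|\ge c_0:=(2/\pi)^{k+1}.\tag{5}$$

Each dyadic interval stores a list of patterns, with the partial sums of their statistics. Positions are measured from the interval's left end. The lists start with the empty pattern and are updated as follows.

- A parent keeps the patterns common to its two children and combines their sums.
- At the start of a run, each pattern is replaced by all its extensions to that run.
- At the end of run $i\le k$, each interval records the energies $|Y_\nu|^2$, where $Y_\nu$ now averages $G_i=2^{iw}$ samples.
- During the following gap, these energies are averaged over $J=(G/G_i)^2$ intervals.
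- At the end of the gap, only the $\lceil2/c_0^2\rceil$ patterns of largest average energy are kept.

These rules are the same at every position and use $O(2^w\log n)$ channels.

By Gaussian and Bernstein tail bounds, with probability $1-O(n^{-2})$ every average energy differs from $|c\Gamma_\nu|^2+1/G_i$ by at most
$$C\log n\Big(\frac{|c|}{\sqrt{JG_i}}+\frac1{G_i\sqrt J}\Big)\le C\log n\Big(\frac{|c|}{\sqrt G}+\frac1G\Big).$$
This holds simultaneously for all intervals and all patterns, whether listed or not. If $|c|\ge a_0:=C'G^{-1/2}\log n$ with $C'$ large, the deviation is at most $c_0^2|c|^2/4$.

Any pattern whose energy is at least that of $\nu^*$ then has $|\Gamma_\nu|^2\ge c_0^2/2$. By (5), there are at most $2/c_0^2$ such patterns. Hence $\nu^*$ survives in every list, and Lemma D.1 gives $\mathcal R=O(G^{-1}\log^2n)$. This proves Theorem 3.1(2). ∎
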